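# When Does an Instrument Inflate the Error of Inverse Probability Weighting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Putting an instrumental variable into a known propensity score cannot decrease the asymptotic variance of the normalized inverse probability weighting (IPW) estimator of the average treatment effect (ATE). We ask from which sample size $n$ the same is true of the exact mean squared error, and how badly it can fail before then. Let the propensity score lie in $[\epsilon,1-\epsilon]$. We determine, up to absolute constants and for every $n$ and $\epsilon$, the largest factor by which an instrument can *reduce* the error. Its maximum over $n$ has order $\epsilon^{-2/3}$. We then show that the asymptotic ordering becomes exact, simultaneously for all outcome distributions, at the sample size
$$\frac{(1-\epsilon)^2\big(1-2\sqrt{\epsilon(1-\epsilon)}\big)}{3\epsilon^4}+O(1/\epsilon),$$
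and we find the limiting profile of the largest gain below this threshold. The fourth power comes from cancellation between the biases of the two arms. The threshold is asymptotic to $1/(12\epsilon^2)$ for a constant treatment effect, and to $2\epsilon^{-1}\log(1/\epsilon)$ for a single mean.

## 1 Introduction

Several sets of covariates may remove the confounding in one study, and the choice among them affects precision. The usual advice is to omit instruments, which predict the treatment and have no other connection with the outcome. Brookhart et al. (2006) supported this advice by simulation, and Hahn (2004) proved it for the semi-parametric efficiency bound. Henckel et al. (2022), Rotnitzky and Smucler (2020) and Smucler et al. (2022) developed it into a graphical theory. Zhou and Jia (2021, Theorem 6) proved it for the normalized IPW estimator with known propensity scores. All of these theorems compare asymptotic variances.

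Less is known in finite samples. Kuipers and Moffa (2022) computed exact variances in a graph with three binary variables, and found that a weak outcome predictor can reverse the asymptotic ranking. Herren and Hahn (2023) gave exact comparisons for unnormalized and stratified estimators with discrete covariates. Okubo (2026) examined by simulation whether asymptotic rankings persist at moderate sample sizes. In Monte Carlo theory, the parallel principle is that noise in the weights is harmful. See Llorente et al. (2022) for importance sampling, and Andrieu and Vihola (2016) for a convex-order comparison of asymptotic variances of Markov chain algorithms.

Expansions and error bounds for self-normalized averages (Hesterberg, 1988; Agapiou et al., 2017) do not settle the comparison. An instrument can be arbitrarily weak, so the difference between two risks can be smaller than the error in approximating either one.

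We therefore study the worst ratio of the two exact risks, which to our knowledge has not been considered before. We find its order at every sample size, the sample size from which it equals one, and the way in which it approaches one. The upper bounds allow any nested pair of valid covariate sets and any outcomes with finite variance. The lower bounds use only independent instruments that satisfy the exclusion restriction.

Section 2 sets up the problem, and Section 3 states the main results. Section 4 explains the fourth power and treats two restricted problems. Section 5 gives numerical illustrations, and Section 6 discusses scope. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Causal Inference

We observe $n\ge2$ independent copies of $(X,D,Y)$, where $D\in\{0,1\}$ is the treatment and $Y=Y^D$ is the observed potential outcome. Put $\beta_d=\mathbf EY^d$, so that the ATE is $\beta=\beta_1-\beta_0$. Let $X'$ be a subvector of $X$. Write $p(X)=\mathbf P(D=1\mid X)$ and $p(X')=\mathbf P(D=1\mid X')$, with $p_1=p$ and $p_0=1-p$.

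### 2.2 Assumptions

**Assumption 1.** $(Y^1,Y^0)\perp D\mid X$ and $(Y^1,Y^0)\perp D\mid X'$. Both potential outcomes have finite variance.

**Assumption 2.** $\epsilon\le p(X)\le1-\epsilon$, where $0<\epsilon<1/2$.

**Assumption 3.** Both propensity scores are known.

Since $p(X')=\mathbf E[p(X)\mid X']$, Assumption 2 also holds for $X'$.

### 2.3 Notation

- $M=1/\epsilon$, $\eta=1/(n\epsilon)$ and $q=(1-\epsilon)^n$.
- $W=1/p_D(X)$, $W'=1/p_D(X')$ and $y=Y-\beta_D$. A prime always refers to $X'$ and never denotes a derivative.
- $T_d=\sum_{i:D_i=d}W_iy_i\big/\sum_{i:D_i=d}W_i$ is the error of the weighted mean in arm $d$.
- $\mathcal E$ is the event that both arms are nonempty.
- $c$ and $C$ are positive absolute constants that may change between lines.

The normalized IPW, or Hájek, estimator is defined on $\mathcal E$ and satisfies $\tilde\beta_{ipw}-\beta=T_1-T_0$. Its two risks are
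$$R=\mathbf E[(T_1-T_0)^2;\mathcal E],\qquad R'=\mathbf E[(T_1'-T_0')^2;\mathcal E].$$
The event $\mathcal E$ does not depend on the covariate set, so $R'/R$ is also the ratio of the mean squared errors conditional on $\mathcal E$.

Let $G_n(\epsilon)\ge1$ be the least constant such that
$$R'\le G_n(\epsilon)\,R$$
whenever Assumptions 1–3 hold. Thus $G_n(\epsilon)=1$ means that the extra covariates can never help. Let $N(\epsilon)$ be the least $N$ such that $G_n(\epsilon)=1$ for all $n\ge N$.

### 2.4 Covariates

In all our examples, $X'$ labels finitely many strata and $X=(I,X')$. The instrument $I$ is uniform on $[0,1]$ and independent of $(X',Y^1,Y^0)$. We may then prescribe any distribution for $p(X)$ within each stratum, and Assumption 1 holds.

For the upper bounds we need the following elementary fact.

**Lemma 1.** *We have $\mathbf E[W\mid D,X',y]=W'$. Moreover $\mathbf E[W;D=d]=1$ and $\mathbf E[Wy;D=d]=0$, and likewise for $W'$.*

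*Proof.* For integrable $h(X',Y^d)$, Assumption 1 gives
$$\mathbf E[Wh(X',Y);D=d]=\mathbf Eh(X',Y^d)=\mathbf E[W'h(X',Y);D=d].\qquad\square$$

In particular,
$$\delta_d:=\mathbf E[(W-W')^2;D=d]=\mathbf E\Big[\frac1{p_d(X)}-\frac1{p_d(X')}\Big].$$

## 3 Main Results

### 3.1 Previous Results

The asymptotic variance of $\tilde\beta_{ipw}$ is $\mathbf E[W^2y^2]$ (Zhou and Jia, 2021, Theorem 2). By Lemma 1, passing from $X'$ to $X$ increases it by $\mathbf E[(W-W')^2y^2]$. For the unnormalized estimator, which is linear in the weights, Jensen's inequality gives the same ordering at every $n$. This Rao–Blackwell argument does not apply after normalization.

### 3.2 Error Reduction Effect

Define
$$\Gamma_n(\epsilon)=\min\Big\{n^2,\;1+\big[(n+1/\epsilon)^2(1-\epsilon)^n\big]^{1/3}\Big\}.$$
The first lemma below controls one arm. The second controls the dependence between the arms.

**Lemma 2.** *For $d\in\{0,1\}$ and every real $\mu$,*
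$$\mathbf E[(T_d'-\mu)^2\mid\mathcal E]\le C\,\Gamma_n(\epsilon)\,\mathbf E[(T_d-\mu)^2\mid\mathcal E].$$

(Proof in Appendix)

**Lemma 3.** *Let $n_d$ be the size of arm $d$. Then*
$$\operatorname{var}(T_d\mid\mathcal E)\le7\,\mathbf E[\operatorname{var}(T_d\mid n_d)\mid\mathcal E].$$

(Proof in Appendix)

**Theorem 1.** *For all $n\ge2$ and $0<\epsilon<1/2$,*
$$c\,\Gamma_n(\epsilon)\le G_n(\epsilon)\le C\,\Gamma_n(\epsilon).$$
*In particular, $\sup_nG_n(\epsilon)$ has order $\epsilon^{-2/3}$, and this order is attained throughout $\epsilon^{-1/3}\le n\le\epsilon^{-1}$.*

*Proof.* The lower bound is proved in the Appendix. For the upper bound, condition on $\mathcal E$ throughout and put $\mu_d=\mathbf ET_d$. Lemma 2 gives
$$\mathbf E(T_1'-T_0')^2\le3\sum_d\mathbf E(T_d'-\mu_d)^2+3(\mu_1-\mu_0)^2
\le C\Gamma_n\Big\{\sum_d\operatorname{var}T_d+(\mu_1-\mu_0)^2\Big\}.$$
Given the arm sizes, $T_1$ and $T_0$ are independent. Hence
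$$\mathbf E(T_1-T_0)^2\ge\sum_d\mathbf E\operatorname{var}(T_d\mid n_d)+(\mu_1-\mu_0)^2,$$
and Lemma 3 completes the proof. $\square$

### 3.3 Error Inflation Effect

Put
$$\rho=\frac{1-\epsilon}{\epsilon},\qquad \kappa=\frac{1-2\sqrt{\epsilon(1-\epsilon)}}{\epsilon(1-\epsilon)},\qquad N^*(\epsilon)=\frac{\rho^3\kappa}{3}.$$

**Theorem 2.** *For all $0<\epsilon<1/2$,*
$$|N(\epsilon)-N^*(\epsilon)|\le C/\epsilon.$$
*In particular, $N(\epsilon)\sim1/(3\epsilon^4)$ as $\epsilon\to0$.*

(Proof in Appendix)

By Theorem 1, the gain is bounded once $n$ exceeds a multiple of $\epsilon^{-1}\log(1/\epsilon)$. The next result covers the range from there to $N(\epsilon)$. Fix a sufficiently large absolute constant $C_0\ge110$, and consider the condition
$$n\epsilon\ge C_0\log n.\tag{1}$$

**Theorem 3.** *Suppose that $\epsilon\to0$, that (1) holds, and that $n\epsilon^4\to z\in[0,\infty)$. Then*
$$(n\epsilon)^2\{G_n(\epsilon)-1\}\longrightarrow\varphi(z):=\sup_{1\le u\le v}\frac{(u-1)(v-u)}{4uv}\,(1-3zuv)_+^2.$$
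*Here $\varphi(0)=1/4$, and $\varphi(z)>0$ exactly when $z<1/3$.*

(Proof in Appendix)

## 4 The Risk Difference and Its Properties

### 4.1 The Rationale Behind the Fourth Power

We expand the difference of the risks directly, so that the remainder shrinks with the strength of the instrument. For $s\in[0,1]$, let $Q_s$ mix the laws of $(D,W',y)$ and $(D,W,y)$ with probabilities $1-s$ and $s$. Under $Q_s$ we still call the weight $W$. Define the following functions of $s$:
$$V_d=\frac1n\mathbf E_{Q_s}[W^2y^2;D=d],\qquad b_d=-\frac1n\mathbf E_{Q_s}[W^2y;D=d],\qquad B_d=\sqrt{\eta V_d}.$$
The first two are the familiar leading variance and bias of $T_d$. By Cauchy–Schwarz,
$$|b_d|\le\frac1n\mathbf E_{Q_s}[W^2|y|;D=d]\le B_d.\tag{2}$$

**Proposition 1.** *Under (1), $R=(1+O(\eta))(V_0+V_1)|_{s=1}$, and*
$$n(R-R')=\sum_{d}\int_0^1\mathbf E\big[(W-W')^2\{y^2+2b_{1-d}\,y+3V_d+r_d\};D=d\big]\,ds,\tag{3}$$
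*where*
$$|r_d|\le C\{\eta(y^2+V_d)+B_d|y|+(\eta|y|+B_d)B_{1-d}\}.\tag{4}$$

(Proof in Appendix)

We call the expression in braces in (3) the *curvature* of arm $d$. For the treated arm, its main part is
$$(y+b_0)^2+3V_1-b_0^2.$$
This can be negative, because noise in the treated weights shifts the bias of $T_1$ and the shift can cancel part of the bias of $T_0$. The instrument also perturbs the control weights, at a cost of about $3V_0$ or more per unit of $\delta_0$. But $\delta_1/\delta_0$ can approach $\rho^3$, and $b_0^2/V_0$ can equal $\kappa/n$. Gain and cost therefore balance at $n=\rho^3\kappa/3$.

### 4.2 Constant Effects and a Single Mean

Define $N_{\rm const}(\epsilon)$ in the same way as $N(\epsilon)$, allowing only laws for which $Y^1-Y^0$ is constant. Define $N_{\rm mean}(\epsilon)$ using the risk $\mathbf E[T_1^2;n_1\ge1]$ for estimating $\beta_1$. This is the problem of a mean with outcomes missing at random.

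**Theorem 4.** *As $\epsilon\to0$,*
$$N_{\rm const}(\epsilon)\sim\frac1{12\epsilon^2},\qquad 
N_{\rm mean}(\epsilon)=\frac{2\log(1/\epsilon)+2\log\log(1/\epsilon)+O(1)}{\epsilon}.$$
*For every $\epsilon$, the extra covariates cannot reduce the risk for $\beta_1$ if $(n-1)\epsilon\ge\max\{30,2\log n\}$.*

(Proof in Appendix)

## 5 Numerical Illustrations

A reversal can be checked by hand at $n=3$. Let $Y^0=0$. On a stratum of mass $\tau$, let $Y^1$ be a fair sign and let $p(X)$ equal $0.1$ or $0.9$ with equal probability. Elsewhere let $Y^1=0$ and $p(X)=1/2$. Then $W'=2$ everywhere. A treated unit in the small stratum has $W=10/9$ with probability $0.9$, and $W=10$ otherwise. Conditioning on the treatments of the other two units gives
$$\lim_{\tau\to0}\frac R{R'}=\frac{\frac14+\frac12\{0.9(5/14)^2+0.1(5/6)^2\}}{\frac14+\frac12\cdot\frac14}\approx0.912.$$
The instrument lowers the exact risk by about 9%, although it multiplies the asymptotic variance by $25/9$.

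Table 1 evaluates our formulas. Its last column omits the $O(1/\epsilon)$ term of Theorem 2, whose constant we have not computed.

| $\epsilon$ | Sufficient $n$ for one mean | $N^*(\epsilon)$ for the ATE |
|---|---|---|
| 0.1 | 301 | 1,080 |
| 0.05 | 601 | $2.7\times10^4$ |
| 0.01 | 3,001 | $2.6\times10^7$ |

Table 1. Sample sizes from Theorems 4 and 2.

## 6 Discussion

For normalized weighting, the advice to omit instruments is exactly correct beyond a sample size that depends only on overlap. For the ATE this size is very large, but large gains from an instrument end much earlier. Under (1), the largest relative gain is at most $(1+o(1))/(4n^2\epsilon^2)$. These are worst-case statements, and the examples that attain the fourth power have very different outcome scales in the two arms.

Our upper bounds also cover the linear modification of Zhou and Jia (2021) with a fixed coefficient $\alpha$ on $X'$, since that estimator is $\tilde\beta_{ipw}$ applied to $Y-\alpha^\top X'$. Estimated coefficients and estimated propensity scores are not covered.

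## 7 Appendix

We use several standard devices: Laplace integrals for negative moments (Cressie et al., 1981), the chord comparison of Hoeffding (1963), a variance inequality of Chernoff type (Klaassen, 1985), and Lindeberg's replacement of one unit at a time.

**Lemma 4.** *If $J$ is binomial with mean $\lambda>0$, then $\mathbf E(1+J)^{-2}\le2\lambda^{-2}$ and*
$$\mathbf E[J^{-2};J\ge1]\le\min\{1,\lambda^{-2}(1+20/\lambda)\}\le C(1+\lambda)^{-2}.$$
*Let $S$ be a sum of $m$ independent variables in $[0,M]$ with mean one, and let $J\sim\mathrm{Bin}(m,\epsilon)$. Then $\mathbf Eg(S)\le\mathbf Eg(MJ)$ for convex $g$. In particular, for $m\in\{n-2,n-1\}$ and $a>0$,*
$$\mathbf E(a+S)^{-2}\le C\{q/a^2+(n+M)^{-2}\}.\tag{5}$$

*Proof.* Shifting the index in the binomial sum gives $\mathbf E[\{(J+1)\cdots(J+j)\}^{-1}]\le\lambda^{-j}$. The first claims follow from this, from $(1+k)^{-2}\le 2/\{(k+1)(k+2)\}$, and from
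$$\frac1{k^2}\le\frac1{(k+1)(k+2)}+\frac{20}{(k+1)(k+2)(k+3)},\qquad k\ge1.$$
For the comparison, bound $g$ by its chord over $[0,M]$ in each summand in turn. Splitting at $J=0$ gives (5). $\square$

### Proof of Lemma 2

Take $d=1$ and replace $y$ by $y-\mu$. Centering is not used in this proof.

*Step 1: a fixed arm size.* Condition on $n_1=k\ge2$. The treated triples $(W_i,W_i',y_i)$ are i.i.d., and $\mathbf E[W\mid W',y]=W'$. Let $S$ and $S'$ be the sums of $k-1$ weights, independent of $(W,W',y)$. Put
$$F(x)=\frac{x^2}{(1+x)^2},\quad H(x)=\frac{x^2}{1+x},\quad L(t)=\mathbf Ee^{-tW},\quad\alpha(t)=\mathbf E[Wye^{-tW}].$$
Expanding the square and using $x^{-2}=\int_0^\infty te^{-tx}dt$ gives $\mathbf ET_1^2=\mathcal D+\mathcal O$, where
$$\mathcal D=k\,\mathbf E[y^2F(W/S)],\qquad\mathcal O=k(k-1)\int_0^\infty t\,\alpha^2L^{k-2}\,dt.$$
Both terms are nonnegative. The same formulas hold with primes, and $L'\le L$ by Jensen's inequality.

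Let $\Lambda(t)=\min\{1,\mathbf E[H(tW)\mid W',y]\}$. Since $H$ is convex and $F\le\min(1,H)$,
$$\mathcal D'\le k\,\mathbf E[y^2\Lambda(1/S')].\tag{6}$$

Next put $x=tW$, $x'=tW'$ and $\gamma=\mathbf E[xe^{-x}\mid W',y]-x'e^{-x'}$. Then $|\gamma|\le1$, and
$$\gamma=x'(1-e^{-x'})-\mathbf E[x(1-e^{-x})\mid W',y].$$
Since $0\le x(1-e^{-x})\le2H(x)$, we have $|\gamma|\le2\Lambda(t)$. Also $t(\alpha-\alpha')=\mathbf E[y\gamma]$. Cauchy–Schwarz therefore gives
$$t(\alpha-\alpha')^2\le t^{-1}\mathbf E[y^2|\gamma|]\,\mathbf E|\gamma|\le2\,\mathbf E[y^2\Lambda(t)]\,\mathbf E[We^{-tW}+W'e^{-tW'}].$$
Because $L'\le L$,
$$(k-1)(L')^{k-2}\,\mathbf E[We^{-tW}+W'e^{-tW'}]\le\mathbf E[Se^{-tS}+S'e^{-tS'}].$$
The bound $\Lambda(ut)\le(1+u^2)\Lambda(t)$ gives $\int_0^\infty\Lambda(t)Se^{-tS}dt\le3\Lambda(1/S)$. Combining these facts with $(\alpha')^2\le2\alpha^2+2(\alpha-\alpha')^2$, we obtain
$$\mathcal O'\le2\mathcal O+12k\,\mathbf E[y^2\{\Lambda(1/S)+\Lambda(1/S')\}].\tag{7}$$

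For $a\ge1$ and $s>0$, we claim that
$$\Lambda(1/s)\le\mathbf E\Big[4a^2F(W/s)+\frac{4W^2}{a^2(a+s)^2}\,\Big|\,W',y\Big].\tag{8}$$
If $s\le a$, then $W\ge1$ gives $4a^2F(W/s)\ge1$. If $s>a$, use $H(x)\le(1+a^2)F(x)$ for $x\le a^2$, $H(x)\le x^2/a^2$ for $x>a^2$, and $s^{-2}\le4(a+s)^{-2}$. This proves (8).

The right side of (8) is convex in $s$, so its mean at $S'$ is at most its mean at $S$. By (6)–(8),
$$\mathbf E(T_1')^2\le100a^2\,\mathbf ET_1^2+100a^{-2}k\,\mathbf E[W^2y^2]\,\mathbf E(a+S)^{-2}.\tag{9}$$
From $\mathbf ET_1^2\ge\mathcal D$ we also have
$$\mathbf ET_1^2\ge k\,\mathbf E[W^2y^2]\,\mathbf E(M+S)^{-2},\qquad\mathbf ET_1^2\ge k\,\mathbf E[y^2]\,\mathbf E(1+S)^{-2}.\tag{10}$$
Both (9) and (10) hold trivially for $k=1$, with $S=0$.

*Step 2: averaging over the arm size.* Let $\mathbf E^*$ average over $1\le k\le n-1$ with weights proportional to $k\mathbf P(n_1=k)$. Under $\mathbf E^*$, the variable $S$ is the total treated weight among $n-1$ units, conditional on at least one of them being a control. This conditioning lowers the mean number treated, so $\mathbf E^*S\le n-1$. By Jensen's inequality,
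$$\mathbf E^*(M+S)^{-2}\ge(n+M)^{-2},\qquad \mathbf E^*(1+S)^{-2}\ge n^{-2}.$$

Given the position of the first control, the earlier units are treated and the later units are unconstrained. Hence $S$ stochastically dominates a sum of $n-2$ independent copies of $DW$, and (5) holds for $\mathbf E^*$.

Averaging (9) and the first part of (10) now proves the lemma with the factor
$$C\{a^2+(n+M)^2q/a^4\}.$$
Choose $a^2=1+[(n+M)^2q]^{1/3}$. Finally, $(T_1')^2\le\sum_{i:D_i=1}y_i^2$, so the second part of (10) gives the alternative factor $n^2$. $\square$

### Proof of Lemma 3

Let $T^{(k)}$ be the weighted mean of $k$ i.i.d. units from arm $d$, with mean $m_k$ and variance $\sigma_k^2$. Write
$$T^{(k+1)}=\pi y_{k+1}+(1-\pi)T^{(k)},$$
where $\pi$ is the normalized weight of the last unit. Exchangeability gives $\mathbf E\pi^2\le\mathbf E\pi=1/(k+1)$ and $\mathbf E[\pi y_{k+1}]=m_{k+1}/(k+1)$. Therefore
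$$\frac{k}{k+1}(m_{k+1}-m_k)=-\mathbf E[\pi(T^{(k)}-m_k)],\qquad (m_{k+1}-m_k)^2\le\frac{k+1}{k^2}\sigma_k^2.$$

Put $P_k=\mathbf P(n_d=k\mid\mathcal E)$, so that $P_0=0$. For $1\le k\le n-1$, let
$$g_k=\frac{P_{k-1}}{kP_k}-\frac1{k+1}.$$
The first term vanishes at $k=1$ and is a positive multiple of $1/(n-k+1)$ afterwards. Hence $g_{j+1}-g_j\ge1/\{(j+1)(j+2)\}$. By telescoping, $\sum_{k\le j}P_kg_k=-P_j/(j+1)$. In particular $\bar g=\sum_kP_kg_k\le0$, and
$$\sum_{k\le j<l}P_kP_l(g_l-g_k)=\sum_{k\le j}P_k(\bar g-g_k)\le\frac{P_j}{j+1}.$$
By Cauchy–Schwarz,
$$\begin{aligned}
\operatorname{var}(m_{n_d}\mid\mathcal E)&=\sum_{k<l}P_kP_l(m_l-m_k)^2\\
&\le\sum_{k<l}P_kP_l(g_l-g_k)\sum_{k\le j<l}\frac{(m_{j+1}-m_j)^2}{g_{j+1}-g_j}\\
&\le\sum_jP_j\frac{(j+1)(j+2)}{j^2}\sigma_j^2\le6\sum_jP_j\sigma_j^2.
\end{aligned}$$
The law of total variance finishes the proof. $\square$

### Proof of the lower bound in Theorem 1

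Let $K=(n+M)\sqrt q/2$ and $a=\min(K^{1/3},n/4)$. Then $K\le M(1+n\epsilon)e^{-n\epsilon/2}/2\le M$ and $\Gamma_n\le C(1+a^2)$. Since $G_n\ge1$, we may assume $a\ge3$. Set $Y^0=0$ and use three strata:

| Mass | $p(X)$ | $Y^1$ |
|---|---|---|
| $a/n$ | $1/K$ or $1/2$, with mean $1/a$ | independent fair sign |
| $a/n$ | $1/2$ | $0$ |
| $1-2a/n$ | $\epsilon$ | $0$ |

The signs remove all cross terms, and the expected number treated in the first stratum is one. Therefore
$$R=\mathbf E\Big[\frac{W^2}{(W+S)^2};\text{ some other unit is a control}\Big],$$
where $W$ belongs to a treated unit in the first stratum and $S$ is the treated weight of the other $n-1$ units. The same formula holds for $R'$, with $W'=a$.

Let $J_2$ and $J_3$ count the other treated units in strata 2 and 3. The binomial variable $J_3$ has success probability $\epsilon(1-2a/n)\in[\epsilon/2,\epsilon]$. Since $a\epsilon\le1$,
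$$q\le\mathbf P(J_3=0)\le2qe^{4a\epsilon}\le Cq.$$
Given $J_3=0$, the mean of $S'$ is at most $4a$, so $S'\le16a$ with probability at least $3/4$. The conditional probability of having no control is at most $2^{1-n}\le1/4$. Thus $R'\ge cq$.

For $R$, note that $W\in\{2,K\}$ and $\mathbf P(W=K)\le a/K$. Hence
$$R\le4\,\mathbf E(2+S)^{-2}+aK\,\mathbf E(K+S)^{-2}.$$
Since $(n+M)^{-2}=q/(4K^2)$, (5) bounds the second term by $Cqa/K\le Cq/a^2$. For the first term, use $S\ge2J_2+MJ_3$. Given $J_3=0$, the count $J_2$ is binomial with mean at least $a/4$. Lemma 4 then gives
$$\mathbf E(2+S)^{-2}\le Cq/a^2+C(n+M)^{-2}\le Cq/a^2.$$
Therefore $R'/R\ge ca^2$. Both estimates also hold for the single-mean risk of Section 4.2. $\square$

### Proof of Proposition 1

*Step 1: interpolation.* Let $f_s(d,w,y)$ be the mean of $(T_1-T_0)^2\mathbf 1_{\mathcal E}$ when the first unit equals $(d,w,y)$ and the others are i.i.d. from $Q_s$. Differentiating the product measure in $s$ gives
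$$R-R'=n\int_0^1\mathbf E[f_s(D,W,y)-f_s(D,W',y)]\,ds.\tag{11}$$
Expand in $w$ around $W'$. The linear term has mean zero by Lemma 1. It thus suffices to show that $\frac{n^2}2\partial_w^2f_s$ has the form of the braces in (3), uniformly in $w\in[1,M]$.

By symmetry take $d=1$. For $j\in\{0,1\}$ and $i\ge2$, define
$$\xi_{ji}=\mathbf 1\{D_i=j\}W_iy_i,\qquad A_j=\sum_{i\ge2}\xi_{ji},\qquad S_j=\sum_{i\ge2}\mathbf 1\{D_i=j\}W_i.$$
With $Z=w+S_1$, we have $T_1=(wy+A_1)/Z$ and $T_0=A_0/S_0$. Since $\partial_wT_1=-(T_1-y)/Z$,
$$\tfrac12\partial_w^2f_s=\mathbf E[(T_1-y)(3T_1-y-2T_0)Z^{-2};S_0>0].\tag{12}$$

*Step 2: small denominators.* For independent nonnegative variables $\zeta_i$, the probability that their sum lies at least $x$ below its mean is at most $\exp\{-x^2/(2\sum\mathbf E\zeta_i^2)\}$ (Maurer, 2003). The summands of $S_j$ have mean one and second moment at most $M$. Under (1), the event $\mathcal B=\{\min(S_0,S_1)<n/2\}$ therefore has probability at most $2e^{-n\epsilon/18}\le2n^{-6}$, even conditional on any two units. Since $\mathbf E\xi_{ji}^2=nV_j$,
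$$\mathbf E[|A_j|;\mathcal B]\le2n^{-9/2}\sqrt{V_j},\qquad\mathbf E[|A_jA_l|;\mathcal B]\le2n^{-3}\sqrt{V_jV_l}.\tag{13}$$

Fix a bounded smooth function $\chi$, with bounded derivatives, such that $\chi(x)=1/x$ for $x\ge1/2$. Put $U=(U_1,U_0)=(Z/n,S_0/n)$. Multiply (12) by $n^2$, replace each factor $1/U_j$ by $\chi(U_j)$, including those in $T_0$ and $T_1$, and drop the restriction $S_0>0$.

The old and new integrands agree outside $\mathcal B$. Both are bounded by $Cn^2(|y|+|A_1|)(|y|+|A_1|+|A_0|)$. By (13) and $\eta\ge1/n$, the change in expectation is within the bound (4).

*Step 3: smooth expectations.* Let $h$ be a fixed bounded smooth function with bounded derivatives. Write $\mathbf 1=(1,1)$, and let $\partial_j$ differentiate in $U_j$. Then
$$\begin{aligned}
\mathbf Eh(U)&=h(\mathbf 1)+O(\eta),\\
\mathbf E[A_jh(U)]/n&=-b_j\,\partial_jh(\mathbf 1)+O(\eta B_j),\\
\mathbf E[A_jA_lh(U)]/n^2&=\mathbf 1\{j=l\}V_j\{h(\mathbf 1)+O(\eta)\}+O(B_jB_l).
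\end{aligned}\tag{14}$$
The first line follows from Taylor's theorem, because $\mathbf EU-\mathbf 1=O(\eta)$ and $\mathbf E|U-\mathbf 1|^2=O(\eta)$. It remains valid if one unit is deleted and $U$ is shifted by $O(\eta)$.

For the second line, let $U^{(i)}$ omit unit $i$. Since $\mathbf E\xi_{ji}=0$, we may subtract $h(U^{(i)})$ inside $\mathbf E[\xi_{ji}h(U)]$. On $\{D_i=j\}$, the difference is $W_i/n$ times the average of $\partial_jh$ along the segment from $U^{(i)}$ to $U$. Apply the first line conditionally on unit $i$, and then use (2).

For the third line, terms with a repeated unit vanish unless $j=l$, and in that case the first line applies conditionally on the unit. For distinct units $i$ and $k$, centering lets us replace $h(U)$ by its mixed second difference in these two units. That difference is $O(W_iW_k/n^2)$, so (2) bounds the total by $CB_jB_l$.

*Step 4: substitution.* We now have $T_1=(wy/n+A_1/n)\chi(U_1)$ and $T_0=(A_0/n)\chi(U_0)$, with $w/n\le\eta$. Writing $\omega=\chi(U_1)^2$, (14) gives
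$$\begin{aligned}
\mathbf E\omega&=1+O(\eta),&\mathbf E[T_1\omega]&=O(\eta|y|+B_1),\\
\mathbf E[T_0\omega]&=b_0+O(\eta B_0),&\mathbf E[T_0T_1\omega]&=O((\eta|y|+B_1)B_0),\\
\mathbf E[T_1^2\omega]&=V_1+O(\eta V_1+\eta^2y^2).
\end{aligned}$$
The integrand is $(y^2-4yT_1+3T_1^2+2yT_0-2T_0T_1)\omega$, which proves (3) and (4).

Finally, apply (13) and the third line of (14) to $(T_1-T_0)^2$, with all $n$ units random and $s=1$. This gives the formula for $R$. $\square$

### Proof of Theorem 2

*Upper bound.* Assume (1). Minimizing over $y$, and using (2) and (4), shows that the curvature of arm $d$ is at least
$$(3-C\eta)V_d-b_{1-d}^2-C\eta^2V_{1-d}-C\eta\sqrt{V_0V_1}.\tag{15}$$

We need two sharp inequalities. First, $\rho^3/(1-x)-1/x$ is convex on $[\epsilon,1-\epsilon]$. Jensen's inequality therefore gives $\delta_1\le\rho^3\delta_0$.

Second, for a random variable $\pi\in[\epsilon,1-\epsilon]$, the chord bound for $1/x$ gives
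$$\mathbf E\frac1\pi-\frac1{\mathbf E\pi}\le\frac{1-\mathbf E\pi}{\epsilon(1-\epsilon)}-\frac1{\mathbf E\pi}\le\kappa.\tag{16}$$
Equality holds if $\pi\in\{\epsilon,1-\epsilon\}$ and $\mathbf E\pi=\sqrt{\epsilon(1-\epsilon)}$. Put $\bar w=1/\mathbf P(D=d)$. Applying (16) to $p_d(X)$ and $p_d(X')$ gives $\mathbf E_{Q_s}[(W-\bar w)^2;D=d]\le\kappa$. Since $nb_d=-\mathbf E_{Q_s}[Wy(W-\bar w);D=d]$, we conclude that $b_d^2\le\kappa V_d/n$.

By symmetry, suppose $\delta_1\ge\delta_0$. Multiply (15) by $\delta_d$, sum over $d$, and use $2C\eta\sqrt{V_0V_1}\le V_1+C^2\eta^2V_0$. The coefficient of $V_1$ is at least $(2-C\eta)\delta_1\ge0$. Hence
$$n(R-R')\ge\delta_0\Big\{3-C\eta-\rho^3\Big(\frac\kappa n+C\eta^2\Big)\Big\}\int_0^1V_0\,ds.$$
The right side is nonnegative if
$$3(n-N^*)\ge C/\epsilon+C/(n\epsilon^5).\tag{17}$$
Suppose that $n\ge N^*+C_1/\epsilon$. Then $n\ge c\epsilon^{-4}$, and so $n\epsilon\ge\max(C_1,cn^{3/4})$. For a large absolute constant $C_1$, both (1) and (17) follow.

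*Lower bound.* We may assume that $\epsilon$ is small, since otherwise $N^*$ is bounded. Start with two strata on which $\pi=1-p$ attains equality in (16). On them put $Y^1=0$ and $Y^0=1-\pi/\mathbf E\pi$. Direct calculation gives
$$V_1=0,\qquad V_0=-b_0=\kappa/n,\qquad B_0\le C|b_0|.$$

Add a stratum of mass $\tau$, rescaling the other masses. On it put $Y^1=\kappa/n$ and $Y^0=0$, and let $p(X)$ equal $\epsilon$ or $\epsilon+\zeta$ with equal probability. Only this stratum has $W\ne W'$. The numbers $\tilde\delta_d=\delta_d/\tau$ do not depend on $\tau$, and $\tilde\delta_1/\tilde\delta_0\to\rho^3$ as $\zeta\to0$.

Fix $n$ satisfying (1) and let $\tau\to0$. The quantities $\beta_d,V_d,b_d$ converge to their values in the two-stratum model, uniformly in $s$. Proposition 1 gives
$$\limsup_{\tau\to0}\frac{n(R-R')}\tau\le-(1-C\eta)\tilde\delta_1\frac{\kappa^2}{n^2}+3(1+C\eta)\tilde\delta_0\frac\kappa n.$$
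For small $\zeta$, this is negative whenever $N^*(1-C\eta)>n(1+C\eta)$. Since $n\eta=1/\epsilon$, we obtain $G_n>1$ for every $n\le N^*-C/\epsilon$ that satisfies (1). For small $\epsilon$, the largest integer in this range satisfies (1). $\square$

### Proof of Theorem 3

The hypotheses imply $\eta\to0$.

*Upper bound.* All $o(1)$ terms here are uniform over laws. Put $\theta_d=\epsilon\,\mathbf E[1/p_d(X)]\le1$. Then $b_d^2\le\theta_d\eta V_d$ and $\epsilon\delta_d\le\theta_d$. In (15), use $\eta\sqrt{V_0V_1}\le\sqrt\eta\,V_d+\eta^{3/2}V_{1-d}$. This gives
$$(n\epsilon)^2(R'-R)\le\sum_d\Psi_d\int_0^1V_d\,ds,\qquad \Psi_d=\theta_d\,\epsilon\delta_{1-d}-(3-o(1))n\epsilon^2\delta_d+o(1).$$
Each $V_d$ is nondecreasing in $s$, and $R\sim(V_0+V_1)|_{s=1}$. By symmetry, it suffices to prove $\Psi_0\le\varphi(z)+o(1)$.

If $z=0$, then $\theta_0+\theta_1\le1/(1-\epsilon)$ gives $\Psi_0\le\theta_0\theta_1+o(1)\le1/4+o(1)$.

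Let $z>0$. Put $r=p(X)/\epsilon\ge1$ and $u=\mathbf E[r\mid X']$. The second derivative of $1/(1-x)$ is at least 2, so $\delta_0\ge\epsilon^2\mathbf E(r-u)^2$. Thus, for some deterministic $z_n\to z$,
$$\Psi_0\le\mathbf E[\theta_0(1/r-1/u)-3z_n(r-u)^2]+o(1).\tag{18}$$

Condition on $X'$, and write the variance of $r$ as $(u-1)(v-u)$ with $v\ge u$. The nonnegative function $(r-1)(r-v)^2/r$ is a quadratic in $r$ minus $v^2/r$. Given the first two moments, the mean of $1/r$ is therefore largest for the law supported on $\{1,v\}$. For that law, $\mathbf E(1/r)-1/u=(u-1)(v-u)/(uv)$. The conditional mean in (18) is consequently at most
$$(u-1)(v-u)\{\theta_0/(uv)-3z_n\}.$$

This quantity is at most one. For small $\epsilon$, it is nonpositive unless $p(X')<\sqrt\epsilon$. On that event, Markov's inequality gives $\mathbf E[\epsilon/p_0(X)\mid X']\le2\epsilon+2\sqrt\epsilon$. Since $\epsilon/p_0\le1$ everywhere, the event has probability at most $1-\theta_0+o(1)$. Hence
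$$\Psi_0\le\sup_{0\le\theta\le1,\ 1\le u\le v}(1-\theta)(u-1)(v-u)\Big\{\frac\theta{uv}-3z_n\Big\}+o(1)=\varphi(z_n)+o(1).$$
The function $\varphi$ is finite and convex, so it is continuous at $z>0$.

*Lower bound.* Fix $0<\theta<1$ and $1<u<v$, and put $\nu=1-\theta-\sqrt\epsilon$ and $b=-\theta(M-2)/n$. Use the following strata:

| Mass | $p(X)$ | $Y^0$ | $Y^1$ |
|---|---|---|---|
| $\theta$ | $1-\epsilon$ | $1$ | $\nu b/\theta$ |
| $\nu$ | $\epsilon$ or $v\epsilon$, with mean $u\epsilon$ | $0$ | $-b$ |
| $\sqrt\epsilon$ | $1/2$ | $-\theta/\sqrt\epsilon$ | $0$ |

Both outcomes have mean zero. Uniformly in $s$, we have $b_0=b\sim-\theta\eta$, $V_0\sim\theta\eta$ and $V_1=O(\eta^3)$. On the second stratum, the curvatures of arms 1 and 0 are therefore $-(1+o(1))b^2$ and $(3+o(1))V_0$. Moreover,
$$\delta_1=\frac{\nu(u-1)(v-u)}{\epsilon uv},\qquad\delta_0\sim\nu\epsilon^2(u-1)(v-u).$$
Proposition 1 gives
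$$(n\epsilon)^2\,\frac{R'-R}{R}\longrightarrow(1-\theta)(u-1)(v-u)\Big\{\frac\theta{uv}-3z\Big\}.$$
Take the supremum over $\theta,u,v$, and recall that $G_n\ge1$. $\square$

### Proof of Theorem 4

*Constant effects.* Write $e=Y^1-\beta_1=Y^0-\beta_0$. Then $nb_d=-\mathbf E[ew_d]$ and $nV_d=\mathbf E[e^2w_d]$, where
$$w_d=\frac{1-s}{p_d(X')}+\frac s{p_d(X)}\in[1,M].$$
Since $\mathbf Ee=0$, we may replace $w_d$ by $w_d-M/2$ in the formula for $b_d$. It follows that
$$b_{1-d}^2\le\frac{M^2V_d}{4n},\qquad V_{1-d}\le MV_d.$$
Fix $t>0$ and suppose that $n\ge tM^2$. For small $\epsilon$, (1) holds and $B_{1-d}^2\le V_d/t$. By (4), $|r_d|\le o(1)(y^2+V_d)$, uniformly in $n$ and in the law. If $t>1/12$, then $b_{1-d}^2\le V_d/(4t)$ with $1/(4t)<3$. Both curvatures are then nonnegative for small $\epsilon$, so $R\ge R'$.

Now let $t<1/12$ and $n=\lceil tM^2\rceil$. Take two equally likely strata, with $(p,e)=(1-\epsilon,1)$ and $(p,e)=(1-\sqrt\epsilon,-1)$. Then
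$$nV_1\to1,\qquad nV_0\le M,\qquad nb_0^2\to1/(4t).$$
Add a stratum of vanishing mass as in the proof of Theorem 2, with both outcomes equal to $-b_0$. On it, the treated curvature is $\{3-1/(4t)+o(1)\}/n<0$ and the control curvature is $O(M/n)$. The ratio $\tilde\delta_1/\tilde\delta_0$ can be made arbitrarily close to $\rho^3\sim M^3$. Hence $R<R'$ for small $\epsilon$, which proves $N_{\rm const}\sim M^2/12$.

*A single mean.* Formula (11) holds for the loss $T_1^2\mathbf 1\{n_1\ge1\}$, and $f_s(0,w,y)$ no longer depends on $w$. It suffices to show that $f_s(1,w,y)$ is convex in $w$. As in (12),
$$\tfrac32\partial_w^2f_s=\mathbf E[(3T_1-2y)^2Z^{-2}]-y^2\,\mathbf EZ^{-2}.$$
Put $m=n-1$ and $\lambda=m\epsilon$. Lemma 1 gives $\mathbf E[Z(3T_1-2y)]=(w-2m)y$. By Cauchy–Schwarz, convexity follows if
$$(2m-w)^2\ge\mathbf EZ^4\;\mathbf EZ^{-2}.\tag{19}$$

Suppose that $\lambda\ge\max(30,2\log n)$. The $j$th factorial moment of $\mathrm{Bin}(m,\epsilon)$ is at most $\lambda^j$. Since $1\le w\le M$, Lemma 4 gives
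$$\mathbf EZ^4\le M^4(\lambda^4+10\lambda^3+25\lambda^2+15\lambda+1)\le1.37m^4,$$
$$\mathbf EZ^{-2}\le e^{-\lambda}+m^{-2}(1+20/\lambda)\le\tfrac83m^{-2}.$$
Their product is less than $3.7m^2$, while $(2m-w)^2\ge(2-1/30)^2m^2>3.8m^2$. This proves (19) and the explicit sufficient condition.

Finally, let $\ell=\log(1/\epsilon)$ with $\epsilon$ small. The sufficient condition holds whenever $n\epsilon\ge2\ell+2\log\ell+C$. Conversely, at $n=\lfloor(2\ell+2\log\ell-C_1)/\epsilon\rfloor$ we have $(n+M)^2q\to4e^{C_1}$. For a large constant $C_1$, the example in the lower bound of Theorem 1 therefore has a single-mean risk ratio greater than one. $\square$
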